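\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}_n}
\newcommand{\mT}{\mathcal{T}_{d,k}}
\newcommand{\tmT}{\widetilde{\mathcal{T}}_{d,k}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\mH}{\mathcal{H}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\VC}{VC}

\title{Sharp Generalization Bounds for Adversarial Training of\\ Truncated Classifiers under $\ell_0$ Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
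A truncated linear classifier defends against an adversary who rewrites $k$ of the $d$ input coordinates by discarding the $k$ largest and $k$ smallest terms of an inner product. Delgosha, Hassani and Pedarsani proved a distribution-independent generalization bound for adversarial training of these classifiers. We determine the worst-case rate up to universal constants. Let $\kappa=\min\{2k,d-2k\}$, and let $\mL^*$ be the best robust error in the class. With probability $1-\delta$ over $n\ge d$ samples, every minimizer of the adversarial empirical loss has excess robust error
\[
O\left(\sqrt{\frac{\mL^*(d+\log(1/\delta))}{n}}+\frac{d\log(e\kappa n/d)+\log(1/\delta)}{n}\right).
\]
We prove a matching lower bound whenever $d\ge 2k+3$. The leading term does not depend on the budget, and no learning rule can improve it. In contrast, we show that the VC dimension of the robust loss class is $(1+o(1))\,d\log_2\kappa$, so adversarial training converges faster than uniform convergence can certify.
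\end{abstract}

\section{Introduction}

In an $\ell_0$ attack, the adversary selects a few coordinates of the input and replaces them by arbitrary values. One such coordinate is enough to control an ordinary inner product. Truncation is a simple remedy: the extreme terms of the inner product are removed before summing. Classifiers built on this idea are asymptotically optimal for diagonal Gaussian mixtures and perform well in experiments \cite{DHP21,BDHP22}.

When the distribution is unknown, the weights are chosen by adversarial training, that is, by minimizing the robust error on a sample. Delgosha, Hassani and Pedarsani \cite{DHP24} proved that this procedure generalizes under every distribution. Their bound becomes weak as the budget grows. For $k=d/4$, it needs at least of order $d^2/\epsilon^2$ samples to guarantee excess error $\epsilon$, although the model has only $d$ parameters.

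The general theory of robust learning has advanced since then. Montasser \cite{Mon26} and Hanneke and Shaeiri \cite{HS26} showed that every class can be learned robustly from a number of samples linear in its VC dimension. Their learners aggregate many hypotheses and are improper. They give no guarantee for adversarial training itself, which can fail on classes of VC dimension one \cite{MHS19}.

This paper settles the rate of adversarial training for truncated linear classifiers. For $k=d/4$ and constant confidence, the correct sample size is of order $d/\epsilon^2+(d\log d)/\epsilon$.

\medskip
\noindent\textbf{Summary of Contributions.}
\begin{itemize}
\item We bound the excess robust error of every exact or approximate minimizer of the adversarial empirical loss (Theorem~\ref{thm:upper}). The budget enters only through a term $(d\log\kappa)/n$, and the leading term has no logarithmic factor in $n$, $d$, $k$ or $\mL^*$.
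\item We show that the bound is tight simultaneously in $n$, $d$, $k$, $\delta$ and $\mL^*$, for every budget except possibly the largest admissible one (Theorem~\ref{thm:lower}).
\item We find the VC dimension of the robust loss class, including its leading constant (Theorem~\ref{thm:vc}). It follows that uniform convergence, and also the bound of \cite{HS26} applied to the truncated class, lose a factor of order at least $\sqrt{\log\kappa}$ in the leading term.
\end{itemize}

\section{Problem Formulation}\label{sec:form}

We use the model of \cite{DHP24}. An example is a pair $z=(x,y)\in\R^d\times\{\pm1\}$ with law $\mD$, and the budget is an integer $0<k<d/2$. For $w,x\in\R^d$, let $u=w\odot x$ be the coordinatewise product, with sorted entries $u_{(1)}\le\dots\le u_{(d)}$. Define
\[
\langle w,x\rangle_k:=\sum_{i=k+1}^{d-k}u_{(i)},\qquad T_w(x):=\sgn\langle w,x\rangle_k,
\]
where $\sgn(0)=+1$. The robust loss of a classifier $f$ at $(x,y)$ is $1$ if $f(x')\ne y$ for some $x'$ with $\|x'-x\|_0\le k$, and is $0$ otherwise. Its expectation under $\mD$ is the robust error $\mL(f)$.

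We write $\tT_w(z)$ for the robust loss of $T_w$. The hypothesis class is $\mT=\{T_w:w\in\R^d\}$, and the loss class is $\tmT=\{\tT_w:w\in\R^d\}$. Given i.i.d.\ examples $z_1,\dots,z_n$, put
\[
\mL(w):=\E\,\tT_w(z),\qquad \mL^*:=\inf_w\mL(w),\qquad \hL(w):=\frac1n\sum_{j=1}^n\tT_w(z_j).
\]
Adversarial training returns an arbitrary minimizer $\widehat w_n$ of $\hL$.

\medskip
\noindent\textbf{Overview of Prior Results.}
Theorem~1 of \cite{DHP24} states that for $n>d+1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\mL(\widehat w_n)-\mL^*\le c\sqrt{\frac dn\log\frac{en\big[\binom d{2k}+\binom d2\big]}{d}}+5\sqrt{\frac{2\log(8/\delta)}{n}}.
\end{equation}
With $\kappa=\min\{2k,d-2k\}$ we have $\binom d{2k}\ge(d/\kappa)^\kappa$, so the first term is at least of order $\sqrt{d\kappa\log(d/\kappa)/n}$. We know of no later improvement for this learning rule.

For a class of VC dimension $V$ and any perturbation sets, Theorem~1 of \cite{HS26} gives an improper learner whose excess robust error is, with probability at least $1-\delta$,
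\begin{equation}\label{eq:HS}
O\left(\sqrt{\frac{\mL^*(V+\log(1/\delta))}{n}}+\frac{V+\log(1/\delta)}{n}\right),
\end{equation}
where $\mL^*$ is the best robust error in that class.

\medskip
\noindent\textbf{Notation.}
Throughout,
\[
m:=d-2k,\qquad \kappa:=\min\{2k,m\},\qquad t:=\log(1/\delta).
\]
Logarithms are natural unless a base is shown, $[n]=\{1,\dots,n\}$, and $c,C$ are positive universal constants. The growth function $\Pi_{\mathcal F}(n)$ is the largest number of patterns that a binary class $\mathcal F$ produces on $n$ points. Our loss functions are semialgebraic in $(w,z)$, so suprema over $w$ are measurable.

\section{Main Results}\label{sec:main}

For $\tau\in[0,1]$, define
\[
\Psi(\tau):=\sqrt{\frac{\tau(d+t)}{n}}+\frac{d\log(e\kappa n/d)+t}{n}.
\]

\begin{thm}\label{thm:upper}
Let $0<k<d/2$, $n\ge d$ and $\delta\in(0,1)$. For every distribution $\mD$, with probability at least $1-\delta$, all $w\in\R^d$ satisfy
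\[
\mL(w)-\mL^*\le 2\Big(\hL(w)-\min_v\hL(v)\Big)+C\,\Psi(\mL^*).
\]
In particular, every minimizer $\widehat w_n$ satisfies $\mL(\widehat w_n)\le\mL^*+C\,\Psi(\mL^*)$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $k\ge1$, $d\ge2k+3$, $n\ge d$, $0<\delta\le1/20$ and $\tau\in[0,1]$.
\begin{enumerate}
\item[(a)] There is a distribution with $\mL^*\le\tau$ under which, with probability greater than $\delta$, some minimizer $\widehat w_n$ satisfies
\[
\mL(\widehat w_n)-\mL^*\ge c\min\{1,\Psi(\tau)\}.
\]
\item[(b)] For every learning rule, proper or not, there is a distribution with $\mL^*\le\tau$ under which, with probability greater than $\delta$, its output $f$ satisfies
\[
\mL(f)-\mL^*\ge c\min\Big\{\tau,\sqrt{\tau(d+t)/n}\Big\}.
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:vc}
If $\kappa\ge2$, then $\VC(\tmT)=\Theta(d\log\kappa)$. As $\kappa\to\infty$, uniformly in $d$,
\[
\VC(\tmT)=(1+o(1))\,d\log_2\kappa .
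\]
Both lower bounds also hold for $\VC(\mT)$.
\end{thm}

Theorem~\ref{thm:upper} implies \eqref{eq:old} up to constants. Since $d\log(en/d)/n\le2\sqrt{d/n}$, it shows that a sample of size
\[
C\left(\frac{d+\log(1/\delta)}{\epsilon^2}+\frac{d\log\kappa}{\epsilon}\right)
\]
makes every minimizer $\epsilon$-optimal. By Theorem~\ref{thm:lower}(a), this order is necessary for small $\epsilon$ and $\delta$. The only budget that Theorem~\ref{thm:lower} omits is $k=\lceil d/2\rceil-1$, for which we claim just the upper bound.

Theorem~\ref{thm:vc} shows why a better VC bound alone cannot give Theorem~\ref{thm:upper}. Under the uniform law on a shattered set of size $V$, the quantity $\sup_w|\mL(w)-\hL(w)|$ is the total variation distance between the true and empirical laws. For $n\ge V$ its mean is of order $\sqrt{V/n}$, which here is $\sqrt{d\log\kappa/n}$.

Likewise, the leading term of \eqref{eq:HS} for the class $\mT$ is at least of order $\sqrt{\mL^*d\log\kappa/n}$. On the other hand, \eqref{eq:HS} has no term $d\log(n/d)/n$, and so can be smaller than $\Psi(\mL^*)$ when $\mL^*$ is close to zero. Theorem~\ref{thm:lower}(a) shows that this term is unavoidable for an arbitrary minimizer. See also Remark~\ref{rem:improper}.

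We now describe the ideas of the proofs. Their common starting point is that, apart from very sparse $w$, the robust loss at $(x,y)$ is decided by the sum of the $m$ smallest entries of $y\,w\odot x$. This sum is a concave, piecewise linear function of $w$.

\subsection{Bounds on $\Pi_{\tmT}(n)$}

The argument of \cite{DHP24} records, for each example, the signs of all $\binom d{2k}$ sums of $m$ entries. Only one of these sums is relevant, so we count the ways in which the relevant index sets can vary with $w$. Once the signs of $w$ are fixed, all $n$ index sets can be recovered from $d$ integers, which count with signs how often each coordinate is selected. This leaves $(C\kappa n/d)^d$ possibilities, and for each of them the loss is given by ordinary halfspaces (Proposition~\ref{prop:growth}).

When a single positive entry is selected, this is the known count of the cells of a tropical hyperplane arrangement by their coarse types; see \cite{DS04} and \cite[Corollary~2.10]{DJS10}. We need a signed version for selections of any size.

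\subsection{Bounds on the Set of Near-Optimal Weights}

By concavity, each example imposes a convex constraint on $w$. Given $w$ and an auxiliary sample, consider the shortest vector that meets all sampled constraints met by $w$. This vector is determined by at most $d$ examples, and it is rarely wrong where $w$ is right. If $w$ is nearly optimal, the vector is also rarely right where $w$ is wrong, since otherwise it would beat the optimum. Hence near-optimal weights have the packing numbers of a class of dimension $d$, whatever the budget (Proposition~\ref{prop:packing}). Chaining then gives the leading term, and the growth function is needed only at the finest scale.

Several ingredients here are known. The shortest feasible vector is the usual compression scheme for support vector machines \cite{BHMZ20}. The count of solutions with few violated constraints follows \cite{CS89,Mat95}. Leave-one-out bounds were used to control packings in \cite{Hau95}, and covers were built from realizable learners in \cite{HKLM22}. A bound of similar shape, with the dimension confined to the $1/n$ term, is known for convex Lipschitz losses \cite{CLY24}.

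\subsection{Lower Bounds}

To shatter about $d\log_2\kappa$ examples, we split the coordinates into blocks of size somewhat below $\kappa$ and use weights of very different magnitudes. Truncation then acts as a test of whether more than $2k$ terms are large. Within a block, the order of the weights assigns one coordinate to each group of examples, and that coordinate decides the test for the whole group. Suitable assignments come from the extraction property that Gillibert, Lachmann and M\"ullner \cite{GLM20} introduced for boxes on the torus. The other terms of $\Psi$ come from embedding linear threshold problems in two or three coordinates.

\section{Formal Analysis}

This section states the intermediate results. They are proved in Appendices~\ref{app:loss}--\ref{app:shatter}, and the theorems are deduced in Appendices~\ref{app:shatter}--\ref{app:lower}.

\subsection{A Convex Description of the Robust Loss}

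For $z=(x,y)$, define
\[
\mu(w,z):=\min_{J\subset[d],\,|J|=m}\ y\sum_{i\in J}w_ix_i,\qquad
g_w(z):=\begin{cases}\one{\mu(w,z)<0},&y=+1,\\ \one{\mu(w,z)\le0},&y=-1.\end{cases}
\]
The next lemma is a reformulation of Lemmas 2, 4 and 5 of \cite{DHP24}.

\begin{lem}\label{lem:loss}
For all $w$ we have $\tT_w\le g_w$. If $\|w\|_0>k$, then $\tT_w=g_w$. If $\|w\|_0\le k$, then $\tT_w=g_0$.
\end{lem}

It is convenient to work with closed constraints. Let $\theta_{+1}=0$ and $\theta_{-1}=1$, and put
\[
K_z:=\{w:\mu(w,z)\ge\theta_y\},\qquad h_w(z):=\one{w\notin K_z},\qquad \mH:=\{h_w:w\in\R^d\}.
\]
Each $K_z$ is a closed convex polyhedron, possibly empty. Write $R(w)=\E h_w(z)$ and $R_n(w)=\frac1n\sum_jh_w(z_j)$.

\begin{lem}\label{lem:reduce}
We have $\inf R=\mL^*$ and $\min R_n=\min\hL$. For every sample and every $w$, there is $v$ with $R(v)\ge\mL(w)$ and $R_n(v)=\hL(w)$.
\end{lem}

\begin{rem}\label{rem:improper}
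Lemma~\ref{lem:loss} also shows that the factor $\log(e\kappa n/d)$ in Theorem~\ref{thm:lower}(a) does not extend to all learners. The function $g_w$ is the robust loss of the halfspace $\sgn\langle w,\cdot\rangle$ against an adversary who sets $2k$ coordinates to zero. Apply \eqref{eq:HS} to that problem, with $V=d$, and let $A_y$ be the set of inputs that the resulting predictor robustly labels $y$. Points within $\ell_0$ distance $2k$ have a common perturbation, so $A_{+1}$ and $A_{-1}$ are more than $2k$ apart. Predicting $+1$ exactly within distance $k$ of $A_{+1}$ therefore achieves \eqref{eq:HS} with $V=d$ in our problem. This rule is improper, and we do not use it below.
\end{rem}

\subsection{A Growth Bound for the Loss Classes}

\begin{prop}\label{prop:growth}
For $n\ge d$, both $\Pi_{\tmT}(n)$ and $\Pi_{\mH}(n)$ are at most $(89\,\kappa n^2/d^2)^d$.
\end{prop}

\subsection{A Packing Bound for Near-Optimal Weights}

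Define the pseudometric $\rho(w,v):=\E|h_w(z)-h_v(z)|$ and the sets $W_r:=\{w:R(w)\le\mL^*+r\}$.

\begin{prop}\label{prop:packing}
Let $r>0$. A subset of $W_r$ whose pairwise $\rho$-distances exceed $4r$ has at most $2\big(90(1+\mL^*/r)\big)^d$ elements.
\end{prop}

\subsection{Shattered Sets}

\begin{lem}\label{lem:pairs}
Let $m\ge2$. There are points $x_j^y$, for $j\in[d-1]$ and $y\in\{\pm1\}$, and weights $w^\sigma$, for $\sigma\in\{\pm1\}^{d-1}$, such that
\[
\tT_{w^\sigma}(x_j^y,y)=\one{y\ne\sigma_j}.
\]
Moreover, for each $j$ some point $\bar x_j$ is within $\ell_0$ distance $k$ of both $x_j^{+1}$ and $x_j^{-1}$.
\end{lem}

\begin{prop}\label{prop:shatter}
As $\kappa\to\infty$, both $\tmT$ and $\mT$ shatter sets of size $(1-o(1))\,d\log_2\kappa$.
\end{prop}

\section{Conclusion}

For $d\ge2k+3$, we determined the worst-case excess robust error of adversarial training with truncated linear classifiers, up to universal constants. The budget multiplies the VC dimension of the loss class by about $\log_2\kappa$, but it adds only $(d\log\kappa)/n$ to the excess error. The proof uses the convexity that arises when the truncation level equals the budget. It does not cover larger truncation levels or networks with a truncated first layer.

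\appendix

\section{Proofs of Lemmas~\ref{lem:loss} and~\ref{lem:reduce}}\label{app:loss}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Let $u=w\odot x$, and let $a$ and $b$ be the sums of its $m$ smallest and $m$ largest entries. Then $g_w(x,+1)=\one{a<0}$ and $g_w(x,-1)=\one{b\ge0}$. If $u'$ differs from $u$ in at most $k$ entries, then $u_{(i-k)}\le u'_{(i)}\le u_{(i+k)}$ for $k<i\le d-k$. Summing gives $a\le\langle w,x'\rangle_k\le b$ for every allowed $x'$. Hence $\tT_w\le g_w$.

If $\|w\|_0\le k$, only zero entries survive truncation. So $T_w\equiv+1$ and $\tT_w=g_0$.

Suppose that the support $A$ of $w$ has more than $k$ elements. The adversary can give arbitrary values to any $k$ entries of $u$ in $A$, and $u$ vanishes outside $A$.

Let $y=+1$ and $a<0$. If at least $k$ entries in $A$ are nonnegative, the $k$ largest entries of $u$ can be chosen in $A$. Moving them below $u_{(1)}$ makes the truncated sum equal to $a<0$. Otherwise, the adversary makes all entries in $A$ negative. Then no entry is positive and more than $k$ are negative, so the truncated sum is again negative.

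Let $y=-1$ and $b\ge0$. If at least $k$ entries in $A$ are nonpositive, the $k$ smallest entries can be chosen in $A$. Moving them above $u_{(d)}$ makes the truncated sum equal to $b\ge0$. Otherwise, the adversary makes all entries nonnegative. In both cases the prediction is $+1$. Thus $g_w(z)=1$ implies $\tT_w(z)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For $\lambda>0$ we have $\mu(\lambda w,z)=\lambda\mu(w,z)$. Hence $h_{\lambda w}(z)\ge g_w(z)\ge\tT_w(z)$, and for fixed $w,z$ the first inequality is an equality for all large $\lambda$. In particular $R\ge\mL$ and $R_n\ge\hL$.

Given $w$, Lemma~\ref{lem:loss} provides $w'\in\{w,0\}$ with $\tT_w=g_{w'}$. Then $R(\lambda w')\ge\mL(w)$ for all $\lambda>0$, and $R_n(\lambda w')=\hL(w)$ for large $\lambda$. Also $R(\lambda w')\to\mL(w)$ as $\lambda\to\infty$, by bounded convergence. The three claims follow.
\end{proof}

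\section{Proof of Proposition~\ref{prop:growth}}

Fix examples $z_j=(x_j,y_j)$, $j\in[n]$, and put $u_{ji}(w)=y_jw_ix_{ji}$. For each $j$, order $[d]$ by increasing $u_{ji}(w)$, breaking ties by index. Let $J_j(w)$ consist of the first $m$ indices, so that $\mu(w,z_j)=\sum_{i\in J_j(w)}u_{ji}(w)$.

Restrict $w$ to one of the $3^d$ possible sign vectors in $\{-1,0,1\}^d$. This fixes the sign $s_{ji}\in\{-1,0,1\}$ of every $u_{ji}(w)$. Define
\[
\chi_i(w):=\sum_{j=1}^ns_{ji}\one{i\in J_j(w)},\qquad i\in[d].
\]

\medskip
\noindent\emph{Step 1: the vector $\chi(w)$ determines $(J_1(w),\dots,J_n(w))$.}
Let $w,w'$ have the fixed sign vector and different tuples. Say that $i$ \emph{enters} at $j$ if $i\in J_j(w')\setminus J_j(w)$, and \emph{leaves} at $j$ if $i\in J_j(w)\setminus J_j(w')$.

Both orders list the negative entries first, then the zero entries by index, then the positive entries. So $J_j(w)$ and $J_j(w')$ contain the same zero entries and equally many entries of each nonzero sign. Consequently, an index $i$ that enters or leaves at $j$ has $s_{ji}\ne0$, and some $i'$ with $s_{ji'}=s_{ji}$ moves in the opposite direction at $j$.

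Among all indices that enter or leave at some $j$, choose $i$ with the largest ratio $\lambda_i=w_i'/w_i>0$. Two kinds of move are impossible for this $i$.
\begin{itemize}
\item Suppose that $s_{ji}=1$ and $i$ enters at $j$, while $i'$ leaves. Then $i'$ precedes $i$ under $w$, so $0<u_{ji'}(w)\le u_{ji}(w)$. Since $\lambda_{i'}\le\lambda_i$, we get $u_{ji'}(w')\le u_{ji}(w')$, with equality only if the entries were already tied under $w$. Thus $i'$ still precedes $i$ under $w'$, a contradiction.
\item Suppose that $s_{ji}=-1$ and $i$ leaves at $j$, while $i'$ enters. Then $i$ precedes $i'$ under $w$, so $u_{ji}(w)\le u_{ji'}(w)<0$. Since $\lambda_i\ge\lambda_{i'}$, the same reasoning shows that $i$ still precedes $i'$ under $w'$, a contradiction.
\end{itemize}
Every move of $i$ therefore decreases $\chi_i$ by one. There is at least one move, so $\chi_i(w')<\chi_i(w)$.

\medskip
\noindent\emph{Step 2: counting tuples.}
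We have $\|\chi(w)\|_1\le mn$. The vector $\bar\chi$ with $\bar\chi_i=\sum_js_{ji}$ is fixed, and $\|\bar\chi-\chi(w)\|_1\le2kn$. So $\chi(w)$ lies in a fixed $\ell_1$ ball with integer centre and radius $\kappa n$. This ball contains at most $2^d\binom{\kappa n+d}{d}$ integer points. Summing over sign vectors, the number of tuples is at most
\[
6^d\binom{\kappa n+d}{d}\le(12e\kappa n/d)^d .
\]

\medskip
\noindent\emph{Step 3: counting patterns.}
Fix a tuple. On the weights that produce it, each $\mu(\cdot,z_j)$ agrees with a linear form $f_j$. So the pattern of $g_w$, or of $h_w$, is determined by the membership of $w$ in $n$ fixed sets, each of the form $\{f_j\ge\theta\}$ or $\{f_j>\theta\}$.

No $d+1$ of these sets admit all membership patterns. Indeed, take a nontrivial relation $\sum_j\alpha_jf_j=0$ among their forms. Suppose that $w$ lies in exactly the sets with $\alpha_j>0$, and $w'$ in exactly the others. Then $\sum_j\alpha_j(f_j(w)-f_j(w'))>0$, which is impossible.

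By the Sauer--Shelah lemma, each tuple gives at most $(en/d)^d$ patterns. Since $12e^2<89$, and $\tmT\subset\{g_w:w\in\R^d\}$ by Lemma~\ref{lem:loss}, the proposition follows. \qed

\section{Proof of Proposition~\ref{prop:packing}}

\noindent\emph{Step 1: bases.}
Given examples $Z_1,Z_2,\dots$, call a finite index set $S$ \emph{feasible} if $\bigcap_{i\in S}K_{Z_i}\ne\emptyset$. Let $a(S)$ be the unique point of least Euclidean norm in this intersection, with $a(\emptyset)=0$.

Every feasible $S$ has a \emph{basis}, meaning a subset $B$ with $|B|\le d$ and $a(B)=a(S)$. If $a(S)=0$, take $B=\emptyset$. Otherwise, the sets $K_{Z_i}$, $i\in S$, and the open ball $\{\|w\|<\|a(S)\|\}$ have no common point. By Helly's theorem, some at most $d+1$ of them have no common point. The ball must be one of these, and the indices of the others form a basis.

By uniqueness of the point of least norm,
\begin{equation}\label{eq:stable}
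B\subset S'\ \text{ and }\ a(B)\in K_{Z_i}\text{ for all }i\in S'\quad\Longrightarrow\quad a(S')=a(B).
\end{equation}

\medskip
\noindent\emph{Step 2: approximating a near-optimal weight.}
Let $N=\lfloor8d/r\rfloor$, and draw $Z_1,\dots,Z_N$ independently from $\mD$. For fixed $w\in W_r$, put
\[
S_w=\{i\le N:w\in K_{Z_i}\},\qquad v_w=a(S_w),\qquad q_w=\Pr_{z\sim\mD}(w\in K_z,\ v_w\notin K_z).
\]
To bound $\E q_w$, draw one more example and let $S=\{i\le N+1:w\in K_{Z_i}\}$. Call $i$ \emph{pivotal} if $i\in S$ and $a(S\setminus\{i\})\notin K_{Z_i}$. By \eqref{eq:stable}, a pivotal index belongs to every basis of $S$, so at most $d$ indices are pivotal. By symmetry,
\[
\E q_w=\Pr(N+1\text{ is pivotal})\le\frac d{N+1}\le\frac r8.
\]
Also $\E(N-|S_w|)=NR(w)\le M/4$, where $M:=32d(1+\mL^*/r)$.

Call $w$ \emph{good} if $q_w\le r/2$ and $N-|S_w|\le M$. By Markov's inequality, $w$ is good with probability at least $1/2$. Since $R(v_w)\ge\mL^*$ by Lemma~\ref{lem:reduce}, a good $w$ satisfies
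\begin{equation}\label{eq:close}
\rho(w,v_w)=2q_w+R(w)-R(v_w)\le2r.
\end{equation}

\medskip
\noindent\emph{Step 3: counting.}
Let $U\subset W_r$ be finite, with pairwise distances greater than $4r$. Fix a sample for which at least half of the elements of $U$ are good. By \eqref{eq:close}, their points $v_w$ are distinct. For each good $w$, let $B_w$ be a basis of $S_w$, and let $O_w=\{i\le N:v_w\notin K_{Z_i}\}$. These two sets are disjoint, with $|B_w|\le d$ and $|O_w|\le M$.

Form $S'\subset[N]$ by keeping each index independently with probability $p=d/(d+M)$. The event $\{B_w\subset S',\ S'\cap O_w=\emptyset\}$ has probability at least $p^d(1-p)^M\ge(p/e)^d$. On this event $a(S')=v_w$ by \eqref{eq:stable}, so the events for different good $w$ are disjoint. Therefore
\[
|U|/2\le(e/p)^d=\big(e(33+32\mL^*/r)\big)^d\le\big(90(1+\mL^*/r)\big)^d,
\]
as claimed. \qed

\section{Proofs of Lemma~\ref{lem:pairs}, Proposition~\ref{prop:shatter} and Theorem~\ref{thm:vc}}\label{app:shatter}

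All weights constructed here have full support, so $\tT_w=g_w$.

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Choose a set $S_j\subset[d]$ of size $m$ containing $j$ and $d$. Let $x_j^y$ equal $1$ at $j$, $-1$ at $d$, $0$ on the rest of $S_j$, and $3y$ outside $S_j$. Let $w_j^\sigma=2+\sigma_j$ for $j<d$, and $w_d^\sigma=2$.

The entries of $y\,w^\sigma\odot x_j^y$ are at most $3$ on $S_j$ and at least $3$ elsewhere. Hence $\mu(w^\sigma,(x_j^y,y))=y\sigma_j$, which gives the stated loss. The points $x_j^{+1}$ and $x_j^{-1}$ differ in $2k$ coordinates. Changing $k$ of them gives $\bar x_j$.
\end{proof}

The next lemma is a variant of \cite[Lemma~4.4]{GLM20}, and its proof uses the same method.

\begin{lem}\label{lem:extract}
Let $s\ge2$ and $b,G\ge1$ be integers with $G\le s-5\cdot2^b\log s$. There is an array of words $P(a,i)\in\{0,1\}^b$, for $a\in[G]$ and $i\in[s]$, with the following property. For all $\omega_1,\dots,\omega_G\in\{0,1\}^b$, some injection $\pi:[G]\to[s]$ satisfies $P(a,\pi(a))=\omega_a$ for every $a$.
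\end{lem}

\begin{proof}
Let $q=2^b\le s$, and choose the words independently and uniformly. If the property fails, Hall's theorem gives $u\ge1$ rows, a target word for each of them, and $u-1$ columns outside which none of these rows contains its target. The probability of this is at most
\[
\sum_{u=1}^G(Gqs)^u(1-1/q)^{u(s-G)}\le\sum_{u\ge1}(s^3\cdot s^{-5})^u<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shatter}]
For large $\kappa$, put
\[
s=\Big\lfloor\frac{\kappa}{\log\kappa}\Big\rfloor,\qquad
b=\Big\lfloor\log_2\frac{s}{(\log s)^2}\Big\rfloor,\qquad
G=\Big\lfloor s-\frac{5s}{\log s}\Big\rfloor,\qquad \Lambda=2d.
\]
Take the array $P$ of Lemma~\ref{lem:extract}. We have $G\le s\le k$ and $s\le m-1$, so $d-1-s\ge2k$. Choose $B=\lfloor(d-1)/s\rfloor$ disjoint blocks of size $s$ in $[d-1]$, and identify each with $[s]$.

For each $(l,a,\nu)\in[B]\times[G]\times[b]$, define an example with label $+1$ as follows.
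\begin{itemize}
\item Coordinate $d$ equals $-1$.
\item Coordinate $i$ of block $l$ equals $\Lambda^{-4a+2P(a,i)_\nu-1}$.
\item Of the remaining coordinates, exactly $2k-(G-a)$ equal $\Lambda$, and the others equal $0$.
\end{itemize}
There are $BGb=(1-o(1))\,d\log_2\kappa$ examples, since $s/d\to0$ and $\log s/\log\kappa\to1$.

Prescribe arbitrary words $\omega_{l,a}\in\{0,1\}^b$. For each block choose an injection $\pi_l$ with $P(a,\pi_l(a))=\omega_{l,a}$ for all $a$. Give coordinate $\pi_l(a')$ of block $l$ the weight $\Lambda^{4a'}$, for all $l$ and $a'$. Give all other coordinates weight $1$.

Consider $w\odot x$ for the example $(l,a,\nu)$, and let $\omega=(\omega_{l,a})_\nu$. Entry $d$ is $-1$. Every other entry is either \emph{large}, meaning at least $\Lambda$, or lies in $[0,1/\Lambda]$. In block $l$, the large entries are those at $\pi_l(a')$ with $a'>a$, together with the one at $\pi_l(a)$ if $\omega=1$. So there are exactly $2k+\omega$ large entries in total.

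If $\omega=0$, the $m$ smallest entries sum to at most $-1+d/\Lambda<0$. If $\omega=1$, they include a large entry, and sum to at least $\Lambda-1>0$. The robust loss is therefore $1-\omega$, and $\tmT$ shatters the examples.

For $\mT$, change only the third rule: $k-(G-a)$ of the remaining coordinates equal $\Lambda$, another $k$ equal $-\Lambda$, and the others equal $0$. With the same weights there are $k+\omega$ large entries. Truncation removes the $k$ entries below $-1$ and $k$ large entries. The same estimates show that $T_w(x)=+1$ exactly when $\omega=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Suppose that $\tmT$ shatters $\xi d$ points, with $\xi\ge1$. Proposition~\ref{prop:growth} gives $\xi\le\log_2\kappa+2\log_2\xi+7$. Since $2\log_2\xi\le\xi/2+3$, we get $\xi\le2\log_2\kappa+20$, and hence
\[
\xi\le\log_2\kappa+2\log_2(2\log_2\kappa+20)+7.
\]
This proves the upper bounds. Proposition~\ref{prop:shatter} gives the lower bounds for large $\kappa$.

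For bounded $\kappa\ge2$, we use Lemma~\ref{lem:pairs}. The class $\tmT$ shatters the $d-1$ examples $(x_j^{+1},+1)$. The class $\mT$ shatters the points $\bar x_j$, because zero robust loss at $(x_j^{\sigma_j},\sigma_j)$ forces $T_{w^\sigma}(\bar x_j)=\sigma_j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:reduce}, it suffices to prove the inequality with $R$ and $R_n$ in place of $\mL$ and $\hL$. Put
\[
\tau=\mL^*,\qquad \Delta(w)=R(w)-R_n(w),\qquad \beta=\frac{d+t}{n},\qquad
\gamma=\frac{2d\log(356\,\kappa n^2/d^2)+\log(16/\delta)}{n}.
\]
Then $\beta\le\gamma\le C(d\log(e\kappa n/d)+t)/n$.

\medskip
\noindent\emph{Step 1: nearby pairs.}
We use the relative deviation inequalities of Vapnik and Chervonenkis, in the form of \cite[Theorem~5.1]{BBL05}. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions, let $\E_n$ denote the empirical mean, and suppose that $n\gamma\ge\log\Pi_{\mathcal F}(2n)+\log(4/\delta')$. Then each of
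\[
\E f-\E_nf\le2\sqrt{\gamma\,\E f},\qquad \E_nf-\E f\le2\sqrt{\gamma\,\E_nf}
\]
holds simultaneously for all $f\in\mathcal F$ with probability at least $1-\delta'$. Together they imply $|\E f-\E_nf|\le2\sqrt{\gamma\,\E f}+4\gamma$.

Take $\delta'=\delta/4$ and $\mathcal F=\{h_w(1-h_v):w,v\in\R^d\}$. The condition on $\gamma$ holds by Proposition~\ref{prop:growth}, because $\Pi_{\mathcal F}\le\Pi_{\mH}^2$. Since $h_w-h_v=h_w(1-h_v)-h_v(1-h_w)$, with probability at least $1-\delta/2$ we have
\begin{equation}\label{eq:fine}
|\Delta(w)-\Delta(v)|\le4\sqrt{\gamma\rho(w,v)}+8\gamma\qquad\text{for all }w,v.
\end{equation}

\medskip
\noindent\emph{Step 2: chaining.}
This step is needed only if $\tau>\gamma$. For each integer $l\ge0$ with $r_l:=2^{-l}\tau\ge\gamma$, fix a maximal subset $N_l$ of $W_{r_l}$ with pairwise distances greater than $4r_l$. These sets do not depend on the sample. By Proposition~\ref{prop:packing}, $\log|N_l|\le d(l+6)$. The set $W_\tau$ has diameter at most $4\tau$, so $N_0$ consists of one point $v_0$.

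Let $l\ge1$. Since $W_{r_l}\subset W_{r_{l-1}}$, each $v\in N_l$ has a parent $v'\in N_{l-1}$ with $\rho(v,v')\le8r_l$. The variable $h_v-h_{v'}$ lies in $[-1,1]$ and has variance at most $8r_l$. By Bernstein's inequality, for $s>0$,
\[
\Pr\left(|\Delta(v)-\Delta(v')|>\sqrt{\frac{16r_ls}{n}}+\frac{4s}{3n}\right)\le2e^{-s}.
\]
Use $s=10l(d+t)$ at level $l$. The total failure probability is at most
\[
\sum_{l\ge1}2e^{7ld-10l(d+t)}\le2\delta\sum_{l\ge1}e^{-3ld}\le\delta/2.
\]
Outside this event, since $\beta\le r_l$, every increment at level $l$ is at most $26\,l\sqrt{r_l\beta}$. Summing along the path to $v_0$ gives, for every $v$ in any of the sets $N_l$,
\begin{equation}\label{eq:chain}
|\Delta(v)-\Delta(v_0)|\le26\sqrt{\tau\beta}\sum_{l\ge1}l\,2^{-l/2}\le215\sqrt{\tau\beta}.
\end{equation}

\medskip
\noindent\emph{Step 3: conclusion.}
Assume that \eqref{eq:fine} and \eqref{eq:chain} hold. We claim that for every $\epsilon\ge\gamma$ and all $w,v\in W_\epsilon$,
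\begin{equation}\label{eq:modulus}
|\Delta(w)-\Delta(v)|\le430\sqrt{\tau\beta}+40\sqrt{\gamma\epsilon}.
\end{equation}
If $\epsilon\ge\tau$, then $\rho(w,v)\le4\epsilon$, and \eqref{eq:fine} suffices. Otherwise choose $l$ with $\epsilon\le r_l<2\epsilon$. Each of $w,v$ lies in $W_{r_l}$, and so is within distance $8\epsilon$ of a point of $N_l$. By \eqref{eq:fine}, passing to that point changes $\Delta$ by at most $20\sqrt{\gamma\epsilon}$. Now \eqref{eq:chain} gives \eqref{eq:modulus}.

Finally, take any $w$, and put $\epsilon=R(w)-\tau$ and $\xi=R_n(w)-\min R_n$. If $\epsilon\le\gamma$, there is nothing to prove. Otherwise choose $v\in W_\gamma$. By \eqref{eq:modulus} and the inequality $40\sqrt{\gamma\epsilon}\le\epsilon/2+800\gamma$,
\[
\epsilon-\gamma\le R(w)-R(v)\le\xi+\Delta(w)-\Delta(v)\le\xi+430\sqrt{\tau\beta}+\frac\epsilon2+800\gamma.
\]
Hence $\epsilon\le2\xi+860\sqrt{\tau\beta}+1602\gamma$, which is the desired bound. \qed

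\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By Lemma~\ref{lem:loss}, every truncated classifier has zero robust loss at $z_0=(0,+1)$. In each distribution below, any unassigned mass is placed on $z_0$.

\subsection*{Part (b)}

We may assume that $\tau>0$. We apply the standard testing arguments of \cite[Chapter~2]{Tsy09} to the examples of Lemma~\ref{lem:pairs}. Let $p\in\{1,d-1\}$, $\alpha\in(0,1/2]$ and $\sigma\in\{\pm1\}^p$. Let $\mD_\sigma$ give $(x_j^y,y)$ the mass $\tau(1+\alpha y\sigma_j)/(2p)$, for $j\in[p]$ and $y\in\{\pm1\}$. By Lemma~\ref{lem:pairs}, $\mL^*\le\tau(1-\alpha)/2$.

For any classifier $f$, put $\widehat\sigma_j=f(\bar x_j)$. Then $f$ has robust loss $1$ at $(x_j^y,y)$ for $y=-\widehat\sigma_j$. Writing $H$ for the number of $j\in[p]$ with $\widehat\sigma_j\ne\sigma_j$, we obtain
\begin{equation}\label{eq:ham}
\mL(f)-\mL^*\ge\tau\alpha H/p.
\end{equation}
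If $\sigma$ and $\sigma'$ differ in one coordinate, then
\[
\mathrm{KL}(\mD_\sigma^n\,\|\,\mD_{\sigma'}^n)=\frac{n\tau\alpha}{p}\log\frac{1+\alpha}{1-\alpha}\le\frac{3n\tau\alpha^2}{p}.
\]

First take $p=d-1$ and $\alpha=\min\{1/2,\sqrt{p/(6n\tau)}\}$. By Pinsker's inequality, neighbouring sample laws have total variation distance at most $1/2$. For uniformly random $\sigma$, this gives $\E H\ge p/4$, and hence $\Pr(H\ge p/8)\ge1/7>\delta$. The last inequality then holds for some fixed $\sigma$.

Next take $p=1$ and $\alpha=\min\{1/2,\sqrt{t/(6n\tau)}\}$, so that the divergence is at most $t/2$. By the Bretagnolle--Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So for one of the two signs, $\Pr(H=1)\ge\sqrt\delta/4>\delta$.

Using \eqref{eq:ham} with the better of these two choices proves part (b).

\subsection*{Part (a)}

Let $\beta=(d+t)/n$. Since $\sqrt{\tau\beta}\le\min\{\tau,\sqrt{\tau\beta}\}+\beta$, we have
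\[
\min\{1,\Psi(\tau)\}\le\min\{\tau,\sqrt{\tau\beta}\}+2\min\Big\{1,\frac tn\Big\}+\min\Big\{1,\frac{d\log\kappa}{n}\Big\}+\frac{2d\log(en/d)}{n}.
\]
It suffices to obtain a constant multiple of each term separately. The first comes from part (b), applied to any rule that selects a minimizer. For the other three we use distributions with $\mL^*=0$ and exhibit weights with zero empirical loss.

\medskip
\noindent\emph{The confidence term.}
Give $(x_1^{+1},+1)$ the mass $\epsilon=\min\{1/2,t/(2n)\}$. The sample misses this example with probability $(1-\epsilon)^n>e^{-2\epsilon n}\ge\delta$. In that case, any $w^\sigma$ with $\sigma_1=-1$ has zero empirical loss and robust error $\epsilon$.

\medskip
\noindent\emph{The budget term.}
By Theorem~\ref{thm:vc}, the class $\tmT$ shatters $V\ge c\,d\log\kappa$ examples. Give each the mass $\epsilon/V$, where $\epsilon=\min\{1,V/(4n)\}$. The expected number of draws from this set is at most $V/4$. So with probability at least $1/2$, at most half of its elements are observed. By shattering, some $w$ has loss $0$ on the observed elements and loss $1$ on all the others. Its robust error is at least $\epsilon/2$.

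\medskip
\noindent\emph{The logarithmic term.}
Here we use $m\ge3$. Put
\[
B=\Big\lfloor\frac{d-1}{2}\Big\rfloor,\qquad r=\frac nB,\qquad q=\frac{\log r}{4n},\qquad M=\Big\lfloor\frac1{Bq}\Big\rfloor.
\]
Since $d\ge5$, we have $d/3\le B\le d/2$. Hence $r\ge2n/d\ge2$, $q\le1/4$ and $M\ge2r/\log r$.

For $l\in[B]$, choose a set $S_l$ of size $m$ containing $2l-1$, $2l$ and $d$. For $i\in[M]$, define an example $z_{l,i}$ with label $+1$ and mass $q$. Its entries at those three coordinates are $1$, $-2i$ and $i^2-\frac12$, respectively. It is $0$ on the rest of $S_l$ and $(M+1)^2$ outside $S_l$.

For $a\in[M+1]^B$, let $w^a$ have $w^a_{2l-1}=a_l^2$ and $w^a_{2l}=a_l$, with all other weights equal to $1$. The weighted entries of $z_{l,i}$ are at most $(M+1)^2$ on $S_l$ and at least $(M+1)^2$ elsewhere. Therefore
\[
\mu(w^a,z_{l,i})=(a_l-i)^2-\tfrac12,
\]
and $w^a$ errs at $z_{l,i}$ exactly when $a_l=i$. Taking every $a_l=M+1$ shows that $\mL^*=0$.

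Let $X_l$ count the examples $z_{l,i}$, $i\in[M]$, that are missing from the sample. Then
\[
\E X_l=M(1-q)^n\ge Me^{-2qn}\ge\frac{2\sqrt r}{\log r}\ge2.
\]
Since $(1-2q)^n\le(1-q)^{2n}$, we also have $\E X_l^2\le\E X_l+(\E X_l)^2$. The second moment inequality gives $\Pr(X_l>0)\ge2/3$. By Markov's inequality applied to the number of $l$ with $X_l=0$, with probability at least $1/2$ there are at least $B/3$ indices $l$ with $X_l>0$.

For each such $l$, choose $a_l$ so that $z_{l,a_l}$ is missing. Set $a_l=M+1$ for the others. Then $w^a$ has zero empirical loss, and
\[
\mL(w^a)\ge\frac{Bq}{3}\ge\frac{d\log(2n/d)}{36n}\ge c\,\frac{d\log(en/d)}{n}.
\]
This proves part (a). \qed

\end{document}
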